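\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Def}{Definition}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Pro}[Def]{Proposition}
\newtheorem{Cor}[Def]{Corollary}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Permutation Excess Entropy of Piecewise Monotone Maps\\ via Duality between Orderings and Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the entropy $H^*(X_1^L)$ of the ordering of $L$ successive points on an orbit of a piecewise monotone interval map. The invariant measure is assumed ergodic and non-atomic, and the itinerary is assumed to have finite excess entropy. First, we show that the orderings compatible with an itinerary correspond to the gaps between the fixed points of its inverse branches. Second, we prove that the rescaled gap containing the last orbit point has the limit law of a gap in a Poisson process. Third, we obtain
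\[
H^*(X_1^L)=(L-1)h+\log L+\gamma-1-\sum_c H_2(\alpha_c)+o(1),
\]
where $h$ is the Kolmogorov-Sinai entropy, $\gamma$ is Euler's constant, and each continuous turning point $c$ contributes a binary entropy. This formula requires a regularity condition at those points. It also requires that avoiding a fixed interval for $L$ steps, or repeating a short word for $L$ steps, have probability $o(1/\log L)$. Given the other conditions, the last one is necessary. The excess entropy cancels from the formula, in contrast to the case of finite-state Markov processes. We verify all hypotheses for every $\beta$-transformation and for almost every logistic map without an attracting cycle, with their absolutely continuous invariant measures.
\end{abstract}

\section{Introduction}
The permutation entropy of Bandt and Pompe \cite{BP} is built from the Shannon entropy $H^*(X_1^L)$ of the ordering of $L$ consecutive values of a time series. Its theoretical basis is the theorem of Bandt, Keller and Pompe \cite{BKP}: for a piecewise monotone interval map, $H^*(X_1^L)=hL+o(L)$, where $h$ is the Kolmogorov-Sinai entropy. Gutjahr and Keller \cite{GK} extended this to a class of maps with countably many monotone parts, and Amig\'o et al.\ \cite{AKK} proved the analogue for finite-state stationary processes. The convergence of $H^*(X_1^L)/L$ is slow in practice \cite{UK}. Politi \cite{Politi} and Watt and Politi \cite{WP} attributed this, on heuristic and numerical grounds, to the shrinking width of the sets on which the ordering is constant.

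Haruna and Nakajima \cite{HN1} asked what orderings retain beyond the entropy rate. For a finite-state process ${\bf S}$, the next term of the block entropy is the excess entropy ${\bf E}({\bf S})=\lim_L(H(S_1^L)-hL)$, the mutual information between past and future \cite{CF}. Using a duality between words and permutations, they proved $H^*(S_1^L)=hL+{\bf E}({\bf S})+o(1)$ for ergodic Markov processes, and later for hidden Markov models with ergodic internal processes \cite{HN2}. For the real-valued orbits for which permutation entropy was invented, we know of no earlier determination of the constant term, even for the doubling map.

Here we determine it. We consider a piecewise monotone map with an ergodic non-atomic invariant measure whose itinerary has finite excess entropy. We call a turning point at which the map is continuous a {\it fold} (Section 2.1 has the definition for measures without full support). Under two conditions that follow from a logarithmic rate of strong mixing, and a regularity condition at the folds, we prove
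\begin{equation}
H^*(X_1^L)=(L-1)h+\log L+\gamma-1-\sum_{{\rm folds}\ c}H_2(\alpha_c)+o(1)
\label{main}
\end{equation}
(Theorem \ref{thm:main}). Logarithms are natural, $\gamma$ is Euler's constant, $H_2$ is the binary entropy function, and $\alpha_c$ is the probability that a close approach to $c$ is on its left side. Thus the permutation excess entropy, defined as in \cite{HN1}, is infinite. After $(L-1)h+\log L$ is subtracted, a constant remains which does not involve the excess entropy. For maps without folds it is the universal number $\gamma-1$. For almost every logistic map without an attracting cycle it is $\gamma-1-\log2$ (Corollary \ref{cor}). Without the additional conditions we still obtain the term $\log L$ up to $o(\log L)$, and the upper bound $\gamma-1$ for the constant.

The proof runs as follows. Fix the itinerary of the $L$ points that precede a point $X_0$. It determines $L$ thresholds in the interval, and the ordering of the orbit records exactly which gap $G_L$ between thresholds contains $X_0$ (Proposition \ref{pro:dual}). The itinerary has entropy $hL+{\bf E}({\bf S})+o(1)$. It also carries information ${\bf E}({\bf S})+o(1)$ about $X_0$, which lowers the entropy of the gap by the same amount. So the excess entropy cancels, and only the mean of $-\log|G_L|$ is left (Lemma \ref{lem:cancel}). Finite excess entropy alone forces $L|G_L|$ to converge in law to a sum of two independent exponential variables (Proposition \ref{pro:law}), whose mean logarithm is $1-\gamma$. The means converge if and only if long periodic words are rare (Proposition \ref{pro:mean}). Finally, the ordering typically determines the itinerary except for one symbol at each fold, which gives the last sum in (\ref{main}).

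Several ingredients have predecessors. Periodic points bound the sets of constant ordering already in \cite{BKP}. Reading a word from the monotone runs of a permutation is the idea of \cite{HN1} and of the work of Elizalde \cite{Elizalde} and Archer and Elizalde \cite{AE} on shifts. Absolute regularity up to a period was studied by Berbee \cite{Berbee}. Our block argument is of the kind used for exponential hitting times, for example by Abadi and Saussol \cite{AS}. Pair correlations of orbits of interval maps were recently studied by Baker and Todd \cite{BT}.

Section 2 sets up the duality. Section 3 treats the statistics of the gaps. Section 4 proves the main theorem. Section 5 applies it to expanding maps and logistic maps, and ends with a counter-example in which long periodic words are too frequent.

\section{Duality between Orderings and Gaps}

\subsection{Itineraries and Inverse Branches}
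Let $T:[0,1]\to[0,1]$ be monotone, not necessarily continuous, on each member of a finite partition into intervals. Let $\mu$ be an ergodic non-atomic invariant probability measure.

The function $x\mapsto\mu([0,x])$ is strictly increasing outside a $\mu$-null set. It conjugates $T$ to a piecewise monotone map preserving Lebesgue measure and almost surely leaves orderings unchanged. In Sections 2--4 we therefore assume that $\mu$ is Lebesgue measure, also written $|\cdot|$. We ignore the values of $T$ at the endpoints of the partition, and we merge neighboring intervals as long as $T$ is monotone on their union. This leaves intervals $I_j=(c_{j-1},c_j)$, $1\le j\le n$, on each of which $T$ is strictly monotone. We call $c_j$ a {\it fold} if $T$ has opposite directions on $I_j$ and $I_{j+1}$ and $T(c_j-)=T(c_j+)$. If the original measure has full support, the folds are just the continuous turning points of the original map.

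Let $(X_t)_{t\in\mathbb Z}$ be the stationary ergodic process with marginal $\mu$ and $X_{t+1}=T(X_t)$. Its {\it itinerary} ${\bf S}$ is defined by $X_t\in I_{S_t}$. We write $S_s^t=S_s\cdots S_t$, and $p(w)$ for the probability of a word $w$. The $X_t$ are almost surely distinct, and $H^*(X_1^L)$ is the entropy of the permutation that sorts $X_1,\dots,X_L$.

Define $f_j:[0,1]\to[c_{j-1},c_j]$ by
\[
f_j(y)=c_{j-1}+
\begin{cases}
\Pr\{S_0=j,\ X_1\le y\}&\text{if $T$ increases on $I_j$,}\\
\Pr\{S_0=j,\ X_1\ge y\}&\text{if $T$ decreases on $I_j$.}
\end{cases}
\]
This extends the $j$-th inverse branch of $T$ to the whole interval. For $w=w_1\cdots w_k$, put $f_w=f_{w_1}\circ\cdots\circ f_{w_k}$ and $C(w)=f_w([0,1])$.

\begin{Lem}\label{lem:basic}
\begin{itemize}
\item[(i)] Each $f_w$ is monotone and $1$-Lipschitz. Almost surely $X_s=f_{S_s^{t-1}}(X_t)$ for $s<t$, and $X_0\in C(w)$ if and only if $S_0^{k-1}=w$. In particular $|C(w)|=p(w)$.
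\item[(ii)] The maximum of $p(w)$ over words of length $k$ tends to $0$ as $k\to\infty$.
\item[(iii)] Each $f_w$ has a unique fixed point $z(w)$, and $f_w(x)<x$ if and only if $z(w)<x$.
\end{itemize}
\end{Lem}
\pf
(i) Since $X_0$ is uniform and $T$ is strictly monotone on $I_j$, we have $X_0=f_{S_0}(X_1)$. For an interval $J$ we have $|f_j(J)|=\Pr\{S_0=j,X_1\in J\}\le|J|$. The event $\{X_0\in f_j(J)\}$ contains $\{S_0=j,X_1\in J\}$ and has the same probability, so they agree almost surely. Now use induction on the length of $w$.

(ii) Otherwise some infinite itinerary has positive probability. By recurrence it has a period $\ell$. Up to a null set, the points with this itinerary form an interval, on which $T^{2\ell}$ is an increasing measure-preserving self-map, hence the identity. This is impossible for an ergodic non-atomic measure.

(iii) The function $x-f_w(x)$ is continuous and non-decreasing, and its zeros form a non-empty interval. This interval lies in $C(w^i)$ for every $i$, so it is a point by (ii).
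\epf

By (ii), $X_t$ is almost surely a function of $S_t^\infty$. Hence the entropy rate of ${\bf S}$ is the Kolmogorov-Sinai entropy $h$.

\subsection{The Duality}
Let $\Pi_L$ be the ordering of $X_{-L},\dots,X_0$, and let $W_L=S_{-L}^{-1}$. Thus $H(\Pi_L)=H^*(X_1^{L+1})$. We define the {\it thresholds}
\[
z_t=z(S_{-t}^{-1}),\qquad t\ge1.
\]
They depend only on past symbols. Both $z_t$ and $X_{-t}$ lie in $C(S_{-t}^{-1})$, so
\begin{equation}
|z_t-X_{-t}|\le p(S_{-t}^{-1}).
\label{near}
\end{equation}
The points $z_1,\dots,z_L$ cut $(0,1)$ into at most $L+1$ open intervals, which we call {\it gaps}. Let $G_L$ be the gap containing $X_0$. It exists almost surely, because there are only countably many points $z(w)$.

\begin{Pro}\label{pro:dual}
The pairs $(W_L,\Pi_L)$ and $(W_L,G_L)$ determine each other almost surely.
\end{Pro}
\pf
By Lemma \ref{lem:basic}, $X_{-t}<X_0$ if and only if $z_t<X_0$. Given $W_L$, knowing $G_L$ is therefore the same as knowing how $X_0$ compares with each of $X_{-L},\dots,X_{-1}$. It remains to recover the order of $X_s$ and $X_u$ for $-L\le s<u<0$. If $S_s\ne S_u$, the symbols decide it. If $S_s=S_u$, it is decided by the direction of that branch and the order of $X_{s+1}$ and $X_{u+1}$. Repeating this step, we either meet different symbols or reach a comparison with $X_0$.
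\epf

\subsection{Recovering the Itinerary}
Choose $\delta>0$ smaller than every $|I_j|$ and so small that, whenever $T(c_j-)\ne T(c_j+)$, the images of $(c_j-\delta,c_j)$ and $(c_j,c_j+\delta)$ are ordered as these two limits are. Let $D_L$ be the event that $X_{-L},\dots,X_{-1}$ visit both of these intervals for every $1\le j<n$, and also each third of each $I_j$. For a fold $c=c_j$, let $\tau_c$ be the time $t\in[-L,-1]$ with $S_t\in\{j,j+1\}$ at which $X_{t+1}$ is closest to $T(c\pm)$.

\begin{Lem}\label{lem:decode}
At most $(L+1)^{n-1}$ values of $W_L$ are compatible with a value of $\Pi_L$. On $D_L$, the times $\tau_c$ are distinct, and $\Pi_L$ determines these times and all symbols of $W_L$ other than the $S_{\tau_c}$.
\end{Lem}
\pf
List $X_{-L},\dots,X_{-1}$ in increasing order. The symbols are non-decreasing along the list, so $W_L$ is specified by the positions of $n-1$ cuts. This proves the first claim.

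The ordering $\Pi_L$ tells us whether the image under $T$ goes up or down at each step of the list. On $D_L$, each $I_j$ contains at least three points. Suppose we have located a point in $I_j$, and that $T$ increases on $I_j$; the other case is symmetric. Move right to the first downward step.

If $T(c_j-)>T(c_j+)$, this step crosses $c_j$. Because of the merging in Section 2.1, this case always applies when $T$ increases on $I_{j+1}$. If $T(c_j-)<T(c_j+)$, then $T$ decreases on $I_{j+1}$ and the preceding step crosses $c_j$. If the limits are equal, then $c=c_j$ is a fold. The downward step then starts at $X_{\tau_c}$, which is the last point in $I_j$ or the first in $I_{j+1}$. In every case the step ends in $I_{j+1}$, and we continue from there.
\epf

The exceptional symbols are typically invisible. To state this, we order all infinite sequences lexicographically, reversing the comparison when their common prefix contains an odd number of symbols of decreasing branches. Almost surely this order of the sequences $S_t^\infty$ is the order of the points $X_t$. It defines $\Pi_L$ for every sequence that is not eventually periodic, whether or not $T$ realizes it. In the next lemma $X_t$ stands for $S_t^\infty$ with this order.

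\begin{Lem}\label{lem:flip}
Let $c_j$ be a fold, say a maximum, and let $-L\le t\le-1$ and $m\ge1$. Assume that
\begin{itemize}
\item[(a)] $S_t\in\{j,j+1\}$, and $X_{u+1}<X_{t+1}$ for every other $u\in[-L,m]$ with $S_u\in\{j,j+1\}$;
\item[(b)] $S_s^{s+m}\ne S_0^m$ for $-L\le s\le-1$.
\end{itemize}
Then switching $S_t$ between $j$ and $j+1$ does not change $\Pi_L$. The same holds for a minimum, with the inequality in (a) reversed.
\end{Lem}
\pf
We use the following observation. If $u\ne t$, and either $S_u\notin\{j,j+1\}$ or $X_{u+1}<X_{t+1}$, then $X_u<X_t$ exactly when $S_u\le j$, whichever of the two values $S_t$ has.

We show by downward induction on $s$ that the switch preserves the order of $X_s$ and $X_u$ for $s<u\le0$. For $s>t$ neither sequence changes. For $s=t$ the observation applies, in fact for all $t<u\le m$.

Let $s<t$. If $u<0$, the order of $X_{s+1}$ and $X_{u+1}$ is preserved by induction. For $u\ne t$ this order and the unchanged symbols $S_s,S_u$ decide the comparison. For $u=t$ the observation applies both before and after the switch. Finally let $u=0$. If $S_s^{t-1}\ne S_0^{t-s-1}$, these unchanged words decide the comparison. Otherwise $t-s\le m$ by (b), and the comparison reduces to that of $X_t$ and $X_{t-s}$, which is preserved.
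\epf

\section{Statistics of the Gaps}

\subsection{Past and Future}
Since $H(W_L\mid S_0^\infty)=hL$, the quantity $H(W_L)-hL$ equals $I(W_L;X_0)$ and increases to
\[
{\bf E}({\bf S})=I(S_{-\infty}^{-1};S_0^\infty)=I(S_{-\infty}^{-1};X_0).
\]
{\it Throughout Sections 3 and 4 we assume ${\bf E}({\bf S})<\infty$.} Merging symbols cannot increase mutual information, so it suffices to check this for any finite partition into intervals of monotonicity. The assumption implies $h>0$, because $H(W_L)\to\infty$ by Lemma \ref{lem:basic} (ii). By the Shannon-McMillan-Breiman theorem, $p(S_1^t)$ and $p(S_{-t}^{-1})$ are then almost surely $e^{-ht+o(t)}$.

Let $P$ be the joint law of $(S_{-\infty}^{-1},X_0)$ and $Q$ the product of its marginals. Under $Q$, the point $X_0$ is uniform and independent of the thresholds. Our assumption says that $\Lambda=dP/dQ$ exists and $\int\log\Lambda\,dP={\bf E}({\bf S})$ is finite. Put
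\[
\omega(\epsilon)=\sup\{P(A):Q(A)\le\epsilon\}\le\sqrt\epsilon+P\{\Lambda>\epsilon^{-1/2}\}.
\]
Since $\omega$ is monotone and $\log\Lambda$ is $P$-integrable,
\begin{equation}
\int_0^\infty\omega(e^{-s})\,ds<\infty,\qquad\omega(CL^{-a})=o(1/\log L)\quad\text{for all }a,C>0.
\label{transfer}
\end{equation}
Probabilities $\Pr$ and expectations $\Ex$ always refer to the original process.

\begin{Lem}\label{lem:cancel}
$H(W_L,\Pi_L)=hL-\Ex\log|G_L|+o(1)$.
\end{Lem}
\pf
The finite $\sigma$-fields generated by $(W_L,G_L)$ increase with $L$. By ergodicity and (\ref{near}), the thresholds are almost surely dense. This is a property of the past, so it also holds under $Q$. Hence these $\sigma$-fields generate everything modulo $Q$, and the relative entropy $K_L$ of $P$ with respect to $Q$ on the $L$-th of them increases to ${\bf E}({\bf S})$.

The $Q$-probability of a word $w$ together with one of its gaps $G$ is $p(w)|G|$. Therefore
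\[
H(W_L,G_L)=H(W_L)-\Ex\log|G_L|-K_L.
\]
Now use $H(W_L)=hL+{\bf E}({\bf S})+o(1)$ and Proposition \ref{pro:dual}.
\epf

\begin{Lem}\label{lem:mix}
The tail $\sigma$-field $\mathcal T=\bigcap_m\sigma(S_m^\infty)$ consists of finitely many atoms, say $d$, which the shift permutes cyclically. Conditionally on each atom, the law of $(S_{-\infty}^{-1},S_m^\infty)$ is within total variation distance $\beta_m$ of the product of its marginals, where $\beta_m\to0$.
\end{Lem}
\pf
The past and future tails of a finite-state stationary process agree modulo null sets \cite{RS}. So every finite $\mathcal T$-measurable partition is determined both by the past and by the future, and has entropy at most ${\bf E}({\bf S})$. Thus $\mathcal T$ has an atom, and ergodicity gives the first claim.

Given a past $s$, the density of $S_m^\infty$ with respect to its unconditional law is the conditional $\mu$-expectation of $\Lambda(s,\cdot)$ given $S_m^\infty$. By the reverse martingale theorem it converges in $L^1(\mu)$ to the conditional expectation given $\mathcal T$. This limit is $d$ times the indicator of the atom determined by $s$. Integrating over $s$ gives the second claim.
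\epf

For $r>0$ put
\[
J_t(r)=\{x\in[0,1]:|f_{S_{-t}^{-1}}(x)-x|\le r\}.
\]
This is an interval determined by the past, and $|X_{-t}-X_0|\le r$ means $X_0\in J_t(r)$.

\begin{Lem}\label{lem:return}
For every $\epsilon>0$ and all sufficiently small $r$,
\[
\Pr\{|X_{-t}-X_0|\le r\text{ for some }1\le t\le\epsilon/r\}\le\omega(3\epsilon).
\]
\end{Lem}
\pf
We have $|J_t(r)|\le2r+p(S_{-t}^{-1})$. Hence
\[
\sum_{t\le\epsilon/r}|J_t(r)|\le2\epsilon+\sum_{t\ge1}\min\{|J_t(r)|,\,p(S_{-t}^{-1})\}.
\]
As $r\to0$, each $J_t(r)$ shrinks to $\{z_t\}$. Also $\sum_tp(S_{-t}^{-1})<\infty$ almost surely. So the last sum tends to $0$ almost surely. By bounded convergence, $Q\{X_0\in\bigcup_{t\le\epsilon/r}J_t(r)\}\le3\epsilon$ for small $r$.
\epf

\subsection{The Limit Law}

\begin{Pro}\label{pro:law}
$L|G_L|$ converges in law to the distribution with density $xe^{-x}$ on $(0,\infty)$.
\end{Pro}
\pf
Fix $a,b>0$, and put $\lambda=a+b$ and $V(x)=(x-a/L,x+b/L)$. It suffices to prove
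\begin{equation}
\Pr\{z_t\notin V(X_0)\text{ for }1\le t\le L\}\to e^{-\lambda}.
\label{void}
\end{equation}
Indeed, (\ref{void}) says that the distances from $X_0$ to the two ends of $G_L$, multiplied by $L$, converge to independent standard exponential variables.

Let $m=\lfloor\sqrt L\rfloor$, and let $\tilde X_s$ be the left endpoint of $C(S_s^{s+m-1})$. For $t\ge m$, the points $z_t$, $X_{-t}$ and $\tilde X_{-t}$ all lie in $C(S_{-t}^{-t+m-1})$. For two points $y,y'$, the set of $x$ such that $V(x)$ contains exactly one of them has measure at most $2\min\{|y-y'|,\lambda/L\}$. Suppose we replace one of our three kinds of points by another for all $m\le t\le L$. The expected measure of the set of $x$ for which some membership in $V(x)$ changes is then at most
\begin{equation}
2\,\Ex\min\{Lp(S_1^m),\lambda\}\to0.
\label{replace}
\end{equation}

Fix an integer $k>\lambda$, and put $B=\lfloor L/k\rfloor-2m$. For $1\le i\le k$, let the $i$-th block consist of the $t$ with $i\lfloor L/k\rfloor-B<t\le i\lfloor L/k\rfloor$. Only $o(L)$ indices are outside the blocks, and $Q\{z_t\in V(X_0)\}\le\lambda/L$ for each $t$. We modify the event in (\ref{void}) by dropping these indices and replacing $z_t$ by $\tilde X_{-t}$. By (\ref{replace}) this changes the event by a set of $Q$-probability $o(1)$, hence of $P$-probability $o(1)$.

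The $k$ families $(\tilde X_{-t})$ and the point $X_0$ depend on stretches of symbols separated by at least $m$ steps. By Lemma \ref{lem:mix}, conditionally on an atom $A$ of $\mathcal T$, they are independent up to an error $k\beta_m$. Let $u_{i,A}(x)$ be the conditional probability that some $\tilde X_{-t}$ of the $i$-th block is in $V(x)$, and put
\[
u(x)=\Pr\{X_s\in V(x)\text{ for some }1\le s\le B\}.
\]
Then $\int_0^1|u_{i,A}-u|\,dx\to0$. To see this, first replace $\tilde X_{-t}$ by $X_{-t}$ using (\ref{replace}). After that, changing the atom amounts to shifting the block by fewer than $d$ steps, which changes the probability by $O(1/L)$. The conditional laws of $X_0$ have densities at most $d$ and average to $\mu$. So the probability in (\ref{void}) is
\begin{equation}
\int_0^1(1-u(x))^k\,dx+o(1).
\label{product}
\end{equation}

Clearly $u(x)\le\lambda/k$. Decomposing according to the first visit gives
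\[
u(x)\ge B\Pr\{X_0\in V(x),\ X_{-t}\notin V(x)\text{ for }1\le t\le B\}.
\]
We integrate over $x$ and apply Lemma \ref{lem:return} with $r=\lambda/L$ and $\epsilon=\lambda/k$, obtaining
\[
\int_0^1u(x)\,dx\ge\frac\lambda k\bigl(1-\omega(3\lambda/k)\bigr)-o(1).
\]
Since $0\le(1-u)^k-(1-\lambda/k)^k\le k(\lambda/k-u)$, the quantity (\ref{product}) is within $\lambda\,\omega(3\lambda/k)+o(1)$ of $(1-\lambda/k)^k$. Letting $L\to\infty$ and then $k\to\infty$ proves (\ref{void}).
\epf

Put $Y_L=\log(L|G_L|)$. Its limit law has mean $\int_0^\infty xe^{-x}\log x\,dx=1-\gamma$. There are at most $L+1$ gaps, so $Q\{Y_L\le-s\}\le2e^{-s}$ and $\Pr\{Y_L\le-s\}\le\omega(2e^{-s})$. By (\ref{transfer}) the negative parts of the $Y_L$ are uniformly integrable. Consequently
\begin{equation}
\liminf_{L\to\infty}\Ex Y_L\ge1-\gamma,\qquad\Ex Y_L=o(\log L),
\label{fatou}
\end{equation}
where the second claim uses tightness and $Y_L\le\log L$. Moreover, $\Ex Y_L\to1-\gamma$ if and only if the positive parts are uniformly integrable.

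\subsection{Long Gaps and Periodic Words}
A word $s_1^L$ has {\it period} $\ell$ if $s_i=s_{i+\ell}$ for $1\le i\le L-\ell$. Define
\[
q_L=\Pr\{S_1^L\text{ has a period }\ell\le\sqrt L\}.
\]

\begin{Lem}\label{lem:necessary}
Let $L=N-\lfloor\sqrt N\rfloor$. As $N\to\infty$,
\[
\Pr\{Y_L>\tfrac14\log L\}\ge q_N-o(1/\log L).
\]
\end{Lem}
\pf
Put $m=\lfloor\sqrt N\rfloor$. With probability $q_N$, the word $S_{-L}^{m-1}$ has least period $\ell\le m$. As $L\ge2m$, the Fine-Wilf periodicity lemma shows that $\ell$ is also the least period of $W_L$. The word $w=S_{-\ell}^{-1}$ differs from its non-trivial cyclic rotations, and $X_0\in C(w)$.

Let $\ell\le t\le L$. If $\ell$ divides $t$, then $z_t=z(w)$. Otherwise $z_t\in C(w')$ for a rotation $w'\ne w$ with $p(w')>0$, so $z_t$ is not interior to $C(w)$. Thus $X_0$ lies in one of at most $m+1$ gaps, which are determined by $W_L$. Those of them with length at most $L^{-3/4}$ have total length $O(L^{-1/4})$. By (\ref{transfer}), $X_0$ falls in one of these with probability $o(1/\log L)$.
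\epf

\begin{Lem}\label{lem:rare}
Assume $q_L\log L\to0$. Put $k=\lfloor L^{1/4}\rfloor$ and $m=\lfloor\sqrt k\rfloor$. Each of the following events has probability $o(1/\log L)$:
\begin{itemize}
\item[(i)] $|X_{-t}-X_0|\le L^{-1/2}$ for some $1\le t\le m$;
\item[(ii)] $p(S_{-m}^{-1})>1/L$.
\end{itemize}
\end{Lem}
\pf
(i) Let $r=L^{-1/2}$. The event that $X_0$ is within $2kr$ of an endpoint of some $J_t(r)$, $t\le m$, has $Q$-probability at most $8mkr\le8L^{-1/8}$. By (\ref{transfer}) we may discard it.

Otherwise $X_0\in J_t(r)$ implies $[X_0-2kr,X_0+2kr]\subset J_t(r)$. Let $w=S_{-t}^{-1}$. The map $f_w$ moves each point of this interval by at most $r$. Hence
\[
f_w^k(X_0-kr)\le X_0\le f_w^k(X_0+kr),
\]
and $X_0\in C(w^k)$. Then $S_0^{k-1}$ has period $t\le\sqrt k$. This has probability at most $q_k=o(1/\log L)$.

(ii) Let $\ell=\lfloor m/40\rfloor$, and let $B_1,\dots,B_{40}$ be consecutive subwords of length $\ell$ of $S_{-m}^{-1}$. If a word of length $\ell$ has no period up to $\sqrt\ell$, its occurrences at positions $0,\dots,\lfloor\sqrt\ell\rfloor$ are disjoint events, so its probability is at most $\ell^{-1/2}$. Hence all $p(B_i)\le\ell^{-1/2}$ outside an event of probability at most $40q_\ell$.

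Now shift time so that $B_{i+1}$ starts at $0$. The event
\[
p(B_1\cdots B_{i+1})>\ell^{1/4}\,p(B_1\cdots B_i)\,p(B_{i+1})
\]
has $Q$-probability at most $\ell^{-1/4}$, hence probability $o(1/\log L)$. Outside all these events, $p(S_{-m}^{-1})\le\ell^{39/4-20}\le\ell^{-10}\le1/L$ for large $L$.
\epf

\begin{Pro}\label{pro:mean}
$\Ex Y_L\to1-\gamma$ if and only if $q_L\log L\to0$.
\end{Pro}
\pf
If the means converge to $1-\gamma$, the $Y_L$ are uniformly integrable. Then $\Pr\{Y_L>\frac14\log L\}=o(1/\log L)$, and Lemma \ref{lem:necessary} gives $q_N\log N\to0$.

Conversely, assume $q_L\log L\to0$. Let $0\le s\le\log L$ and $r=e^{s/2}/L$, so that $1/L\le r\le L^{-1/2}$. Divide $[0,1]$ into $\lceil1/r\rceil$ intervals of length at most $r$. For each such interval $J$, any $L+1$ consecutive shifts of the event $\{X_0\in J,\ X_{-t}\notin J\text{ for }1\le t\le L\}$ are disjoint. Hence, outside an event of probability at most $\lceil1/r\rceil/(L+1)\le2e^{-s/2}$, there is a $t\le L$ with $|X_{-t}-X_0|\le r$.

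Outside the events of Lemma \ref{lem:rare}, this $t$ exceeds $m$, and (\ref{near}) gives $|z_t-X_{-t}|\le1/L\le r$. So $X_0$ is within $2r$ of an end of its gap. At most $Le^{-s}$ gaps are longer than $e^s/L$. The points in these gaps that are within $2r$ of an end have measure at most $4e^{-s/2}$. Therefore
\[
\Pr\{Y_L>s\}\le2e^{-s/2}+\omega(4e^{-s/2})+o(1/\log L),
\]
uniformly in $s$. Since $Y_L\le\log L$, integration over $s$ and (\ref{transfer}) show that the positive parts of the $Y_L$ are uniformly integrable.
\epf

\section{Permutation Excess Entropy}
It remains to subtract $H(W_L\mid\Pi_L)$. We use the following visiting condition, which is the counterpart for intervals of the condition on missing symbols in \cite{HN1}:
\begin{equation}
\Pr\{X_1,\dots,X_L\notin J\}=o(1/\log L)\quad\text{for every interval $J$ with }\mu(J)>0.
\tag{V}
\end{equation}

Let $c=c_j$ be a fold. A {\it cap} at $c$ is a set $\{x\in I_j\cup I_{j+1}:|T(x)-T(c\pm)|<r\}$ with $r>0$. On the event $S_t\in\{j,j+1\}$, let $\eta_t$ be the conditional probability of $S_t=j$ given this event and all $S_u$ with $u\ne t$.

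\begin{Def}\label{def:regular}
The fold $c$ is {\rm regular with weight} $\alpha_c\in[0,1]$ if there are caps $U_L$ at $c$ such that
\begin{itemize}
\item[(R1)] $\mu(U_L)\log L\to0$;
\item[(R2)] $\Pr\{X_1,\dots,X_L\notin U_L\}\to0$;
\item[(R3)] $L\Pr\{X_0\in U_L,\ |\eta_0-\alpha_c|>\epsilon\}\to0$ for every $\epsilon>0$.
\end{itemize}
\end{Def}
Informally, the side of a very close approach to $c$ is a coin toss independent of all other symbols. We write $H_2(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$.

\begin{Lem}\label{lem:folds}
We have $H(W_L\mid\Pi_L)=o(\log L)$. If (V) holds and there are $N_0$ folds, then $\limsup_LH(W_L\mid\Pi_L)\le N_0\log2$. If in addition all folds are regular, then $H(W_L\mid\Pi_L)\to\sum_cH_2(\alpha_c)$.
\end{Lem}
\pf
By Lemma \ref{lem:decode} there are times $\hat\tau_c\in[-L,-1]$ that are functions of $\Pi_L$ and equal $\tau_c$ on $D_L$. For $c=c_j$, let $\sigma_c$ be the indicator of $S_{\hat\tau_c}=j$, and let $\sigma=(\sigma_c)_c$. Put $\epsilon_L=1-\Pr(D_L)$. Conditioning on whether $D_L$ occurs gives
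\[
0\le H(W_L\mid\Pi_L)-H(\sigma\mid\Pi_L)\le H_2(\epsilon_L)+\epsilon_L(n-1)\log(L+1).
\]
Ergodicity gives $\epsilon_L\to0$, and (V) gives $\epsilon_L\log L\to0$. This proves the first two claims.

Now let $c=c_j$ be regular, and put $Z=(\Pi_L,(\sigma_{c'})_{c'\ne c})$. Let $A_t$ be the event that $\hat\tau_c=t$, that $S_t\in\{j,j+1\}$, and that switching $S_t$ does not change $Z$. The $A_t$ are disjoint, and $A_t$ is invariant under the switch at time $t$.

We claim that $\Pr(\bigcup_tA_t)\to1$. Take $m=\lceil(3/h)\log L\rceil$. By (R1) and (R2), with probability tending to $1$ the cap $U_L$ is visited during $[-L,-1]$ but not during $[0,m]$. Then $X_{\tau_c}\in U_L$, and condition (a) of Lemma \ref{lem:flip} holds for $t=\tau_c$. If condition (b) fails, then $|X_s-X_0|\le p(S_0^m)$ for some $s\in[-L,-1]$. Since $p(S_0^m)\le L^{-2}$ with probability tending to $1$, Lemma \ref{lem:return} shows that this has probability $o(1)$. On $D_L$ the switch does not affect the symbols at the other times $\tau_{c'}$. The claim now follows from Lemma \ref{lem:flip}.

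Let $g$ be any function with $|g|\le1$. The variable $g(Z)1_{A_t}$ is invariant under the switch at time $t$. By the definition of $\eta_t$,
\[
\Ex[g(Z)(\sigma_c-\alpha_c)]=\sum_{t=-L}^{-1}\Ex[g(Z)1_{A_t}(\eta_t-\alpha_c)]+o(1),
\]
uniformly in $g$. For every $\epsilon>0$ the absolute value of the sum is at most
\[
\epsilon+\Pr\{X_{\hat\tau_c}\notin U_L\}+L\Pr\{X_0\in U_L,\ |\eta_0-\alpha_c|>\epsilon\}=\epsilon+o(1).
\]
So $\Pr\{\sigma_c=1\mid Z\}\to\alpha_c$ in mean, and both $H(\sigma_c\mid Z)$ and $H(\sigma_c)$ tend to $H_2(\alpha_c)$. The proof is completed by
\[
\sum_cH\bigl(\sigma_c\mid\Pi_L,(\sigma_{c'})_{c'\ne c}\bigr)\le H(\sigma\mid\Pi_L)\le\sum_cH(\sigma_c).
\]
\epf

An ordering of $L$ points involves $L-1$ applications of $T$. Accordingly we put
\[
\Delta_L=H^*(X_1^L)-(L-1)h-\log L,
\]
and regard its limit as the renormalized permutation excess entropy.

\begin{Thm}\label{thm:main}
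Let $T$ be a piecewise monotone interval map with finitely many pieces. Let $\mu$ be an ergodic non-atomic invariant probability measure with ${\bf E}({\bf S})<\infty$.
\begin{itemize}
\item[(i)] $\Delta_L=o(\log L)$ and $\limsup_L\Delta_L\le\gamma-1$.
\item[(ii)] If (V) holds and $q_L\log L\to0$, then $\liminf_L\Delta_L\ge\gamma-1-N_0\log2$, where $N_0$ is the number of folds.
\item[(iii)] Suppose that (V) holds and every fold is regular. Then
\[
\lim_{L\to\infty}\Delta_L=\gamma-1-\sum_cH_2(\alpha_c)
\]
if and only if $q_L\log L\to0$.
\end{itemize}
\end{Thm}
\pf
Since $H(\Pi_L)=H(W_L,\Pi_L)-H(W_L\mid\Pi_L)$, Lemma \ref{lem:cancel} gives
\begin{equation}
\Delta_{L+1}=-\Ex Y_L-H(W_L\mid\Pi_L)+o(1).
\label{final}
\end{equation}
Apply (\ref{fatou}), Proposition \ref{pro:mean} and Lemma \ref{lem:folds}.
\epf

By (i), the usual estimate $H^*(X_1^L)/(L-1)$ exceeds $h$ by $(1+o(1))(\log L)/L$ for all these systems. Whenever $\Delta_L$ converges, the sorting entropy $H^*(X_1^{L+1})-H^*(X_1^L)$ of \cite{BP} converges to $h$.

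Both (V) and $q_L\log L\to0$ hold if ${\bf S}$ is strongly mixing with coefficients $a(m)=o(1/\log m)$. Indeed, let an event $B$ depend on at most $m$ consecutive symbols and have probability at most $1-\epsilon$. By induction, $k$ translates of $B$ spaced $2m$ apart all occur with probability at most $(1-\epsilon)^k+a(m)/\epsilon$. Take $m=\lceil K\sqrt L\rceil$ with $Kh>\log n$, and $k=\lfloor L/2m\rfloor$. For (V), let $B$ be the complement of a cylinder of positive measure inside $J$. For $q_L$, let $B$ be the event that $S_1^m$ has a period at most $\sqrt L$. It comprises at most $\sqrt L\,n^{\sqrt L}$ words, so its probability tends to $0$ by the Shannon-McMillan-Breiman theorem.

For example, let ${\bf S}$ be an irreducible aperiodic Markov process on $n\ge2$ states. Read $S_t^\infty$ as the base-$n$ expansion of a number $X_t$, so that $T(x)=nx\bmod1$ and there are no folds. The orderings of the symbols have entropy $hL+{\bf E}({\bf S})+o(1)$ by \cite{HN1}. The orderings of the numbers have entropy $(L-1)h+\log L+\gamma-1+o(1)$, which depends on the transition matrix only through $h$.

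\section{Expanding Maps and Logistic Maps}
We return to the original coordinate. Thus $|\cdot|$ is length, and $\mu$ is an invariant measure with density $\rho$. Let $Z(w)$ be the interval of points whose itinerary begins with $w$. By {\it boundary values of order $i$} we mean the at most $2n$ one-sided limits $T^i(b\pm)$, where $b$ is an endpoint of some $I_j$. We consider two classes of systems.
\begin{itemize}
\item[(A)] $T$ is $C^2$ up to the endpoints on each of its finitely many maximal intervals of monotonicity, and $\inf|T'|>1$. The measure $\mu$ is mixing, and $\rho$ is bounded away from $0$. No fold is a boundary value of order $i\ge1$.
\item[(B)] $T(x)=ax(1-x)$ satisfies the Collet-Eckmann condition, that is, $|(T^i)'(T(\frac12))|$ grows exponentially. Moreover $|T^i(\frac12)-\frac12|\ge i^{-2}$ for all large $i$. The measure $\mu$ is the absolutely continuous invariant probability measure, which is unique and ergodic.
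\end{itemize}

We use the following known facts. In both classes there are $C$ and $\theta<1$ such that
\begin{equation}
|Z(w)|\le C\theta^k\ \text{ for words $w$ of length $k$},\qquad\mu(A)\le C|A|^{1/2}\ \text{ for Borel sets $A$}.
\label{facts}
\end{equation}
In class (A), $\rho$ is bounded and $|{\rm Cov}(1_J(X_0),1_J(X_t))|\le C\theta^t\mu(J)$ for all intervals $J$ \cite{HK}. By Chebyshev's inequality,
\begin{equation}
\Pr\{X_1,\dots,X_L\notin J\}\le\frac C{L\mu(J)}.
\label{hitA}
\end{equation}
In class (B), the two bounds in (\ref{facts}) are in \cite{NS} and \cite{NvS}. The support of $\mu$ is a cycle of intervals with $\frac12$ in its interior, and $\rho$ is bounded away from $0$ near $\frac12$ \cite{Keller,dMvS}. So $\frac12$ is the only fold. Correlations of Lipschitz functions decay exponentially for an iterate of $T$ on each cyclic component \cite{KN,BLS}. Hence ${\rm Var}(\sum_{t=1}^Lg(X_t))\le CL\|g\|_{\rm Lip}^2$. For a Lipschitz function $g\ge0$ supported in $J$, this gives
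\begin{equation}
\Pr\{X_1,\dots,X_L\notin J\}\le\frac{C\|g\|_{\rm Lip}^2}{L(\int g\,d\mu)^2}.
\label{hitB}
\end{equation}
We also use bounded distortion for expanding maps, and the minimum and Koebe principles for maps with negative Schwarzian derivative \cite{dMvS}.

Let $B_i$ be the event that $Z(S_{-i}^{-1})$ shares an endpoint with $I_{S_{-i}}$. It consists of at most $2n$ words, so $\Pr(B_i)$ decays exponentially by (\ref{facts}). An endpoint of $Z(S_{-k}^{-1})$ reaches the boundary of a branch in fewer than $k$ steps. This gives the following property.
\begin{itemize}
\item[($*$)] Each endpoint of $T^kZ(S_{-k}^{-1})$ is a boundary value of some order $1\le i\le k$ for which $B_i$ occurs.
\end{itemize}

\begin{Lem}\label{lem:finite}
In both classes, ${\bf E}({\bf S})<\infty$, condition (V) holds, and $q_L\log L\to0$.
\end{Lem}
\pf
Condition (V) follows from (\ref{hitA}) and (\ref{hitB}). By (\ref{facts}), $q_L\le C\sqrt L\,n^{\sqrt L}\theta^{L/2}$.

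The conditional probability of $S_0$ given $X_1$ is $\rho(X_0)/(\rho(X_1)|T'(X_0)|)$, and $\log\rho$ is $\mu$-integrable by (\ref{facts}). So $h=\Ex\log|T'(X_0)|$. The lengths of the intervals $Z(w)$, over words of length $L$, sum to $1$, so $H(W_L)\le-\Ex\log|Z(W_L)|$. Thus
\[
H(W_L)-hL\le-\Ex\log\bigl(|Z(W_L)|\,|(T^L)'(X_{-L})|\bigr).
\]
Let $r_L$ be the distance from $X_0$ to the boundary of $T^LZ(W_L)$. The argument of the logarithm is at least $r_L/C$. In class (A) this is bounded distortion. In class (B), the minimum principle shows that $|(T^L)'|\le|(T^L)'(X_{-L})|$ on one of the two parts into which $X_{-L}$ divides $Z(W_L)$, and the image of that part has length at least $r_L$.

By ($*$), the inequality $r_L<e^{-s}$ requires that some $B_i$ with $i>s$ occurs, or that $X_0$ is within $e^{-s}$ of a boundary value of order at most $s$. By (\ref{facts}), this has probability exponentially small in $s$, uniformly in $L$. Hence $H(W_L)-hL$ is bounded.
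\epf

\begin{Lem}\label{lem:regular}
In class (A), each fold $c$ is regular with weight
\[
\alpha_c=\frac{|T'(c+)|}{|T'(c-)|+|T'(c+)|}.
\]
In class (B), the fold is regular with weight $\frac12$.
\end{Lem}
\pf
Let $U$ be a small cap at $c=c_j$, regarded as an interval around $c$, and suppose $X_0\in U$. Let $x<c<x'$ be the two preimages of $X_1$ in $U$. Let $g_k$ be the inverse of $T^k$ on $Z(S_{-k}^{-1})$. We claim that, on the event that $U$ lies in the domain of every $g_k$,
\begin{equation}
\frac{\eta_0}{1-\eta_0}=\lim_{k\to\infty}\frac{|g_k'(x)|\,|T'(x')|}{|g_k'(x')|\,|T'(x)|}\quad\text{in probability.}
\label{odds}
\end{equation}
By the martingale theorem, $\eta_0$ is the limit of the corresponding conditional probabilities given only $S_{-k}^{-1}$ and $X_1$. Let $\rho_k$ be obtained by averaging $\rho$ over each $Z(w)$ with $w$ of length $k$. Replacing the density $\rho$ of $X_{-k}$ by $\rho_k$ changes these conditional probabilities in mean by $O(\|\rho-\rho_k\|_1)$, which tends to $0$. Under $\rho_k$ the odds are exactly the fraction in (\ref{odds}). This proves the claim.

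Consider class (A). Let $i(U)$ be the least order $i\ge1$ of a boundary value in $\overline U$. By assumption $i(U)\to\infty$ as $U$ shrinks to $c$. Since $\rho$ is bounded and $T$ is expanding, $\Pr(B_i\cap\{X_0\in U\})\le C\theta^i|U|$. By ($*$), the probability that $X_0\in U$ and some $g_k$ is not defined on all of $U$ is at most $C\theta^{i(U)}|U|=o(|U|)$. In the remaining case, the distortion of every $g_k$ on $U$ is $1+O(|U|)$, so $\eta_0=\alpha_c+O(|U|)$ by (\ref{odds}). Choose $U_L$ with $L|U_L|\to\infty$ sufficiently slowly. Then (R1) and (R3) hold, and (R2) follows from (\ref{hitA}).

In class (B), let $U_L$ and $\hat U_L$ be the intervals centered at $\frac12$ with radii $L^{-1/5}$ and $L^{-1/10}$. Condition (R1) follows from (\ref{facts}). Applying (\ref{hitB}) to a tent function on $U_L$ bounds the probability in (R2) by $CL^{-1/5}$. For large $L$, no boundary value of order $1\le i\le L^{1/25}$ lies in $\hat U_L$. The event $\bigcup_{i>L^{1/25}}B_i$ has probability $o(1/L)$. Outside it, $X_0\in U_L$ implies by ($*$) that every $g_k$ is defined on $\hat U_L$. By the Koebe principle its distortion on $U_L$ is then $1+o(1)$, uniformly. Since $|T'(x)|=|T'(x')|$, (\ref{odds}) gives (R3) with weight $\frac12$.
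\epf

Theorem \ref{thm:main} and these two lemmas prove the following.

\begin{Thm}\label{thm:smooth}
Formula (\ref{main}) holds for every system in class (A) or (B), with the weights of Lemma \ref{lem:regular}.
\end{Thm}

Every $\beta$-transformation with its absolutely continuous invariant measure is in class (A) and has no folds. The logistic map with $a=4$ is in class (B). Avila and Moreira \cite{AM} proved that almost every real quadratic map without an attracting cycle satisfies the Collet-Eckmann condition and has polynomial recurrence of the critical orbit with exponent $1$. These maps are also in class (B).

\begin{Cor}\label{cor}
With respect to the absolutely continuous invariant probability measure:
\begin{itemize}
\item[(i)] For $T(x)=\beta x\bmod1$ and every $\beta>1$,
\[
H^*(X_1^L)=(L-1)\log\beta+\log L+\gamma-1+o(1).
\]
\item[(ii)] For $T(x)=ax(1-x)$ with $a=4$, and for Lebesgue almost every $a\in(0,4]$ such that $T$ has no attracting cycle,
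\[
H^*(X_1^L)=(L-1)h+\log L+\gamma-1-\log2+o(1).
\]
\end{itemize}
\end{Cor}

Finally, finite excess entropy does not by itself make long periodic words rare. Let $N_k=\lceil\exp(4^k)\rceil$, and consider the following Markov chain on $\{0,1,2,\dots\}$. It moves from $0$ to $k\ge1$ with probability $2^{-k}/N_k$, moves from $k$ to $0$ with probability $1/N_k$, and otherwise stays where it is. Its stationary distribution gives mass $2^{-k-1}$ to $k\ge0$. Let $S_t=2$ when the chain is at $0$, and $S_t=1$ otherwise. Read as a binary expansion, ${\bf S}$ defines an ergodic non-atomic invariant measure of the doubling map. Its excess entropy is at most the entropy of the stationary distribution, which is finite. However, $q_{N_k}\ge2^{-k-3}$, so $q_{N_k}\log N_k\to\infty$. The negative parts of the $Y_L$ have bounded means, so Lemma \ref{lem:necessary} and (\ref{final}) give $\liminf_L\Delta_L=-\infty$.

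\end{document}
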